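# On the Corruption Resilience of Value-Oblivious Generalization

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines how many corrupted individuals a generalized table can withstand when no sensitive value is perturbed. We consider *oblivious* schemes, which form groups of $k$ tuples and secretly relocate tuples to neighboring groups without reading the sensitive values. The adversary has an independent prior that gives every value a probability bounded from below, and chooses whom to corrupt before seeing the table. We fix the privacy parameters, including a small breach probability, and take $k$ above a constant. On a sufficiently large $d$-dimensional grid of groups, the best scheme withstands $\Theta(k^2)$ corruptions for $d=1$ and $e^{\Theta(k)}$ for $d=2$. For $d\ge3$, random swapping withstands the corruption of all but $k$ individuals, and of everyone but the victim if a single group is withheld. For any neighbor graph on a set $V$ of groups with maximum degree $D$, and any exact integer tabulation of the result, we identify a lattice parameter that gives the necessary group size within a factor $O((D+1)\log^4|V|)$. Random swapping is optimal among oblivious schemes up to this factor. The proofs rest on a Fourier duality between hiding a count and synchronizing phases, and on the reverse Minkowski theorem.

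## I. INTRODUCTION

Generalization [2], [3] publishes true sensitive values next to coarsened *quasi-identifiers* (QIs). Its attraction is that every released tuple is a true statement about somebody. Tao, Xiao, Li and Zhang [1] pointed out that it is vulnerable to *corruption*, that is, to an adversary who has learned the sensitive values of other individuals. Corrupting the other $k-1$ members of a QI-group exposes the remaining one. Moreover, if all $n$ sensitive values are released, corrupting $n-1$ individuals exposes the last, however the table was generalized. The remedy of [1] is to perturb the sensitive values and discard most tuples.

These two attacks leave open the whole range between $k-1$ and $n-1$ corruptions.

### A. Motivation

Consider Table Ia, which has three groups. Suppose that the publisher swaps Ben with Cora with probability $1/2$, and independently does the same for Dan and Eve. It then widens each age range to cover the adjacent groups, so that all tuples stay truthful. Table Ib is a possible result.

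| Age | (a) Microdata | (b) Published age | (b) Published diseases |
|---|---|---|---|
| 20–29 | Ann: flu, Ben: ulcer | 20–39 | flu, ulcer |
| 30–39 | Cora: flu, Dan: ulcer | 20–49 | flu, ulcer |
| 40–49 | Eve: flu, Finn: ulcer | 30–49 | flu, ulcer |

TABLE I. GENERALIZATION AFTER SECRET SWAPS

An adversary who corrupts Ben, Cora, Dan and Eve still cannot diagnose Ann. Perhaps Ann has flu, Finn has an ulcer, and nothing was swapped. Perhaps Ann has an ulcer, Finn has flu, and both swaps occurred. Ann is thus protected by a distant individual, through a chain of possible swaps. A long chain is individually implausible, but there may be very many chains. We ask when they add up to a rigorous guarantee.

### B. Contributions

We answer this question for oblivious schemes, under the independent priors specified in Section II.

First, we settle the case where the groups form a grid, with one dimension per QI attribute. Table II shows the number of corruptions that can be withstood. In three or more dimensions, groups of *constant* size suffice, whatever the size of the table. If one group is withheld, they suffice even against $n-1$ corruptions.

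| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Disjoint groups, no relocation | $<k-1$ | $<k-1$ | $<k-1$ |
| Random swapping (Theorem 4) | $\Omega(k^2)$ | $e^{\Omega(k)}$ | $n-k$ |
| Any oblivious scheme (Theorem 1, [1]) | $O(k^2)$ | $e^{O(k)}$ | $<n-1$ |

TABLE II. RESILIENCE FOR FIXED PRIVACY PARAMETERS AND $k$ ABOVE A CONSTANT (THE SECOND ROW IS CAPPED AT $n-k$)

Second, we treat every neighbor graph and every exact tabulation. We define a parameter $\kappa$ of the lattice of changes that the publication cannot see. Up to logarithmic factors and the maximum degree, *every* oblivious scheme fails when $k$ is below $\kappa$, and random swapping succeeds when $k$ is above it (Theorems 2 and 3). The lower bound allows arbitrary dependence among the relocations. The parameter can exceed the effective resistance, which governs linear attacks, by a polynomial factor.

Third, we give a method for analyzing such noise-free publication. A count is hidden whenever a dual estimation problem about angles can be solved (Lemma 2). A privacy proof therefore amounts to constructing an estimator.

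Section II defines the problem, and Section III proves the lower bounds. Section IV describes the scheme. Section V reduces attacks on it to phase estimation, and Section VI derives its guarantees. Section VII reviews earlier work, and Section VIII concludes.

## II. PROBLEM SETTINGS

The $n$ individuals are divided, according to their public QI values, into a set $V$ of groups of size $k$. Individual $i$ belongs to group $v(i)$ and has sensitive value $X_i$ in a finite domain $U^s$, where $|U^s|\ge2$. A graph $G$ on $V$, with maximum degree $D$, specifies which groups are neighbors. We write $\mathbf 1_v$ for the unit vector of $v$, and put $\tau=\ln(2|V|)$. The symbols $c,C$ denote positive absolute constants, and $C_d$ depends only on $d$. Their values may change between occurrences.

### A. Publication

*Definition 1 (Oblivious Scheme):* An oblivious scheme draws a secret random map $\ell$, independent of the sensitive values, such that every $\ell(i)$ is equal or adjacent to $v(i)$. For each $x\in U^s$, it publishes $Mh_x$, where
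$$h_x=\sum_{i:X_i=x}\mathbf 1_{\ell(i)},$$
and the *tabulation* $M$ is a public integer matrix with columns indexed by $V$. □

For $M=I$, this is a generalized table. A tuple with $\ell(i)=v$ is printed with a QI region covering $v$ and its neighbors. Conversely, consider any truthful generalization that keeps all tuples and sensitive values, ignores those values in choosing regions, and uses only regions contained in a group and its neighbors. It reveals such histograms, so our lower bounds apply to it.

Deleting a row of $I$ withholds a group. Other matrices model the exact tables of counts that a statistical office computes from swapped data.

### B. Privacy

The adversary knows the scheme and all QI values. It picks a victim $o$ and a set of other individuals to corrupt, learns the values of the latter, and then sees the publication. In its prior, the $X_i$ are independent. The prior is *$p$-spread* if $\Pr[X_i=x]\ge p$ for all $i\ne o$ and all $x$. This diversity condition places no restriction on the victim.

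Following [1], a *$\Delta$-growth breach* occurs if, for some predicate on $X_o$, the posterior confidence exceeds the prior confidence by more than $\Delta$. Throughout, $\Delta\in(0,1]$ and $\delta\in(0,1)$.

*Definition 2 (Safety):* A scheme is *$(\Delta,\delta)$-safe* against an adversary if, under every $p$-spread prior, a $\Delta$-growth breach has probability at most $\delta$. The probability is over both the data and the scheme. □

Unlike [1], we allow $\delta>0$. This is unavoidable for $M=I$ and $\Delta<1/2$. Under the uniform prior, with probability at least $|U^s|^{-(D^2+1)k}$, everyone within two groups of the victim has the same value, and the table reveals it. Hence $k$ must grow at least logarithmically in $1/\delta$.

*Definition 3 (Exposure):* An adversary *exposes* $o$ if, under some $\frac1{2|U^s|}$-spread prior, it decides a predicate on $X_o$ with error probability at most $10^{-4}$, although the predicate has prior probability in $[1/3,2/3]$. □

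By Markov's inequality, exposure gives the predicate or its negation posterior confidence at least $0.99$, with probability at least $0.99$. An exposed scheme is therefore not $(0.3,0.9)$-safe for $p=1/(2|U^s|)$.

Two distributions are *$(\varepsilon,\delta)$-close* if each gives every event at most $e^\varepsilon$ times the probability that the other does, plus $\delta$. This is the inequality that defines approximate differential privacy [7].

## III. LIMITS OF OBLIVIOUS GENERALIZATION

Fix a value $x^*$. For $j\in\{2,3\}$, consider the i.i.d. prior in which $x^*$ has probability $1/j$ and the other values are equally likely. It is $\frac1{2|U^s|}$-spread. Define
$$w_i=j\cdot\mathbb 1[X_i=x^*]-1,\qquad z=\sum_i w_i\mathbf 1_{\ell(i)}.$$
The $w_i$ are independent, centered integers, and the adversary can compute $Mz$ from the publication.

### A. A Linear Attack on Grids

*Theorem 1:* Let $G$ be a $d$-dimensional grid and $M=I$. Under every oblivious scheme, every victim can be exposed with at most $Ck^2$ corruptions if $d=1$, and at most $e^{Ck}$ corruptions if $d=2$.

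*Proof:* Take $j=2$ and $u=v(o)$. Choose $\phi:V\to\mathbb R$ with $\phi(u)=1$, and corrupt every $i\ne o$ with $\phi(v(i))\neq0$. The adversary computes
$$\langle\phi,z\rangle-\sum_{i\ne o}w_i\phi(v(i))=w_o+\sum_iw_i\big(\phi(\ell(i))-\phi(v(i))\big).$$
At most $2k$ individuals move along any edge. Given $\ell$, the last sum thus has mean zero and variance at most $2k\,\mathcal E(\phi)$, where $\mathcal E(\phi)=\sum_{vv'\in G}(\phi(v)-\phi(v'))^2$. By Chebyshev's inequality, the sign of the statistic equals $w_o$ except with probability $2k\,\mathcal E(\phi)$.

For $d=1$, take $\phi(v)=(1-|v-u|/\rho)_+$, so that $\mathcal E(\phi)\le2/\rho$. For $d=2$, take
$$\phi(v)=\Big(1-\frac{\ln(1+\|v-u\|_\infty)}{\ln(1+\rho)}\Big)_+.$$
At most $8(a+1)$ edges join the shells at distances $a$ and $a+1$ from $u$, so $\mathcal E(\phi)\le C/\ln(1+\rho)$. In both cases at most $k(2\rho+1)^d$ individuals are corrupted. Setting $\rho=\lceil Ck\rceil$ or $\rho=\lceil e^{Ck}\rceil$, respectively, completes the proof. □

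### B. The Lattice of Invisible Changes

Now let $G$ and $M$ be arbitrary. Fix a group $u$ and a set $H\subseteq V$ of *honest* groups. Let $E$ consist of the edges of $G$, oriented arbitrarily, and one *ground edge* for each group of $H$. Define the linear map $\partial:\mathbb Z^E\to\mathbb Z^V$ by $\partial e=\mathbf 1_{v'}-\mathbf 1_v$ for an edge from $v$ to $v'$, and $\partial e=\mathbf 1_v$ for the ground edge of $v$. Put
$$\mathcal F_j=\{f\in\mathbb Z^E:\ M\partial f=j\,M\mathbf 1_u\},\qquad \Lambda=\mathcal F_0 .$$
The flows in $\Lambda$ leave the publication unchanged. The flows in $\mathcal F_1$ imitate a change of the victim's value.

The determinant of a lattice is the volume of its fundamental cell within its own span, and $\det\{0\}=1$. For each $r\ge1$, fix a sublattice $\Lambda_r\subseteq\Lambda$ that minimizes $\det(\Lambda')/r^{\operatorname{rank}\Lambda'}$ over all sublattices $\Lambda'$. A minimizer exists because squared determinants are positive integers. Let $W_r$ be its span, and $\Pi_r$ the orthogonal projection onto $W_r^\perp$.

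*Definition 4 (Critical Size):*
$$R_r=\min_{f\in\mathcal F_1}\|\Pi_rf\|^2,\qquad \kappa(u,H)=\inf_{r\ge1}\max\{r^2,R_r\},$$
with $\kappa=\infty$ if $\mathcal F_1$ is empty. □

Intuitively, fluctuations of size $r$ blur the dense part $\Lambda_r$ completely, while the rest of $\Lambda$ can be decoded. The quantity $R_r$ measures the part of the victim's signal that survives.

We use the following result of Regev and Stephens-Davidowitz [6].

*Reverse Minkowski Theorem:* If every sublattice of a lattice $L\subset\mathbb R^s$ has determinant at least 1, then $\sum_{y\in L}e^{-\pi T^2\|y\|^2}\le3/2$ for $T=10(\log s+2)$.

*Lemma 1:* Let $\Lambda_r^*\subset W_r$ be the dual lattice of $\Lambda_r$. There is an absolute constant $C_0$ such that, for every integer $a\ge1$,
$$\sum_{y\in\Pi_r\Lambda\setminus\{0\}}e^{-aC_0\tau^2\|y\|^2/r^2}\le2^{-a},\qquad \sum_{y\in\Lambda_r^*\setminus\{0\}}e^{-aC_0\tau^2r^2\|y\|^2}\le2^{-a}.$$

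*Proof:* By minimality, $\Lambda_r=\Lambda\cap W_r$. Let $\Gamma$ be a rank-$s$ sublattice of $\Pi_r\Lambda$. Its preimage in $\Lambda$ has rank $\operatorname{rank}\Lambda_r+s$ and determinant $\det\Lambda_r\cdot\det\Gamma$. Minimality gives $\det\Gamma\ge r^s$.

Next, let $\Gamma$ be a primitive rank-$s$ sublattice of $\Lambda_r^*$. The projection of $\Lambda_r$ onto the span of $\Gamma$ is $\Gamma^*$. Hence $\Lambda_r\cap\Gamma^\perp$ has rank $\operatorname{rank}\Lambda_r-s$ and determinant $\det\Lambda_r\cdot\det\Gamma$. Minimality gives $\det\Gamma\ge r^{-s}$. Non-primitive sublattices have even larger determinants.

The reverse Minkowski theorem thus applies to $r^{-1}\Pi_r\Lambda$ and to $r\Lambda_r^*$, both of rank at most $|E|\le|V|^2$. This proves the case $a=1$. The general case follows from $\sum t_i^a\le(\sum t_i)^a$ for $t_i\ge0$. □

### C. A Decoding Attack on Any Graph

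*Theorem 2:* Let $u=v(o)\notin H$ and $k\le c\,\kappa(u,H)/\tau^2$. Under every oblivious scheme, an adversary exposes $o$ by corrupting all other individuals outside the groups of $H$.

*Proof:* Suppose first that $\kappa<\infty$. For small $c$ we have $\kappa\ge2$. Set $r^2=\kappa/2$, which forces $R_r\ge\kappa$. A flow in $\mathcal F_3$ minus a flow in $\mathcal F_2$ lies in $\mathcal F_1$. So, for some $j\in\{2,3\}$, every $y\in\mathcal Y:=\Pi_r\mathcal F_j$ satisfies $\|y\|^2\ge\kappa/4$. If $\kappa=\infty$, the same observation shows that some such $\mathcal F_j$ is empty, and we put $\mathcal Y=\emptyset$. We use the prior corresponding to this $j$.

Define a random flow $F\in\mathbb Z^E$. On an edge of $G$, it is the sum of $\pm w_i$ over the individuals moving along that edge, signed by direction. On the ground edge of $v$, it is $\sum_{v(i)=v}w_i$. After subtracting $w_iM\mathbf 1_{v(i)}$ from $Mz$ for each corrupted $i$, the adversary holds
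$$A=M\partial F+w_oM\mathbf 1_u .$$

Call an integer flow $f$ *small* if $|\langle f,y\rangle|<\|y\|^2/2$ for all $y\in\mathcal Y$. The adversary declares $X_o=x^*$ exactly when $A=M\partial f+(j-1)M\mathbf 1_u$ for some small $f$.

This decision is correct whenever $F$ is small. If $X_o=x^*$, take $f=F$. Otherwise $w_o=-1$, and such an $f$ would give $F-f\in\mathcal F_j$. The vector $y=\Pi_r(F-f)\in\mathcal Y$ would then satisfy $\|y\|^2=\langle F-f,y\rangle<\|y\|^2$, which is impossible.

It remains to show that $F$ is likely to be small. This is trivial if $\mathcal Y=\emptyset$. Otherwise, given $\ell$, write $\langle F,y\rangle=\sum_ia_iw_i$. Each individual contributes to at most two edges, with at most $2k$ individuals per edge, so $\sum_i a_i^2\le4k\|y\|^2$. Each $w_i$ ranges over an interval of length at most 3. Hoeffding's inequality gives
$$\Pr\big[|\langle F,y\rangle|\ge\|y\|^2/2\big]\le2e^{-\|y\|^2/(72k)}.$$
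The set $\mathcal Y$ is a coset of $\Pi_r\Lambda$. If $y_0$ is a shortest element, then $\|y-y_0\|\le2\|y\|$ for every $y\in\mathcal Y$. Therefore
$$\Pr[F\text{ is not small}]\le2e^{-\kappa/(288k)}+2\sum_{y\in\Pi_r\Lambda\setminus\{0\}}e^{-\|y\|^2/(288k)}.$$
For small $c$, Lemma 1 with $a=20$ bounds the right-hand side by $10^{-4}$. □

To interpret $\kappa$, assume $\mathcal F_1\neq\emptyset$, and let $R$ be the least value of $\|f\|^2$ over *real* solutions of $M\partial f=M\mathbf 1_u$. For $M=I$, this is the effective resistance between $u$ and the ground. Always $\kappa\ge R$.

Suppose that $\Lambda$ is generated by flows of squared norm at most $\gamma$, where $\gamma\ge1$. The proof of Lemma 1 shows that nonzero vectors of $\Pi_r\Lambda$ have norm at least $r$. For $r^2>\gamma$, all generators therefore project to zero, which gives $\kappa\le\max\{\gamma,R\}$. Without short generators, resistance can be far from the truth.

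*Example 1:* Take two complete binary trees with $L$ leaves each and roots $u,v$. Join corresponding leaves by disjoint paths of $L$ edges. Let $M=I$ and $H=\{v\}$. Then $|V|=\Theta(L^2)$, $D=3$ and $R<4$.

A flow in $\Lambda$ is determined by its integer values on the $L$ paths, each of which is counted $L$ times in its squared norm. So a rank-$s$ sublattice has determinant at least $L^{s/2}$, and $\Lambda_r=\{0\}$ for $r^2<L$. Every flow in $\mathcal F_1$ uses an entire path. Hence $\kappa\ge L=\Omega(\sqrt{|V|})$, although the resistance is constant. □

## IV. SWAPPED GENERALIZATION

Our scheme is a local form of data swapping [4]. Let $N=\lfloor k/(12(D+1))\rfloor$.

*Phase 1 (Pairing):* For each edge of $G$, form $3N$ pairs, each with one member from either endpoint. No individual is in two pairs, so at most $k/4$ members of any group are paired. The pairing may be public.

*Phase 2 (Swapping):* Independently for each pair, exchange the groups of its two members with probability $1/2$. This defines $\ell$.

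*Phase 3 (Release):* Publish $Mh_x$ for every $x$. □

For $M=I$, the output contains every tuple with its true sensitive value and a region containing its true QI values. Each group still has exactly $k$ tuples. A count over any set of groups is affected only by the pairs that cross its boundary. On a grid, each QI interval spans at most three groups.

## V. MODELING PRIVACY ATTACKS

### A. Coins and Phases

Fix $q\in(0,1]$. A *coin* with integer vector $g_j$ is *active* ($\xi_j=1$) with probability $q$, and has a fair bit $b_j$. All these variables are independent. The *sum* of a list of coins is $S=\sum_j\xi_jb_jg_j$. We want $S$ to hide a shift by a target vector $g_0$, even when $\xi$ is known.

To this end, consider an auxiliary experiment. Draw a vector $\alpha$ of independent uniform angles, one per coordinate, and write $\chi(g)=e^{\mathrm i\langle\alpha,g\rangle}$. For each coin, observe
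$$Y_j=\xi_j\,\chi(g_j)\,e^{\mathrm i\theta_j},$$
where the $\theta_j$ are independent with density $(1+\cos\theta)/2\pi$ on $[-\pi,\pi]$.

*Definition 5 (Synchronization):* A list of coins *synchronizes* $g_0$ if some possibly randomized function $T$ of the observations satisfies $|T|=1$ and $\mathbb E|T-\chi(g_0)|^2\le1$. □

*Lemma 2 (Duality):* Condition on $\xi$, and let $P$ be the distribution of $S$. Every estimator $T$ with $|T|\le1$ satisfies
$$\big|\mathbb E\,T\,\overline{\chi(g_0)}\big|\le\sum_z\sqrt{P(z)P(z+g_0)}.$$

*Proof:* We may assume that $T$ is deterministic. Let the active coins be $1,\dots,s$, and write $Y_j=e^{\mathrm i\omega_j}$. Define
$$\psi_z(\omega)=2^{-s/2}\sum_{b\in\{0,1\}^s:\ \sum_jb_jg_j=z}e^{\mathrm i\langle b,\omega\rangle}.$$
With respect to the uniform probability measure on $\omega$, Parseval's identity gives $\|\psi_z\|_2^2=P(z)$. The density of $\omega$ given $\alpha$ is
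$$\prod_j\tfrac12\big|1+e^{\mathrm i\omega_j}\overline{\chi(g_j)}\big|^2=\Big|\sum_z\overline{\chi(z)}\,\psi_z(\omega)\Big|^2 .$$
Multiply by $\overline{\chi(g_0)}$ and average over $\alpha$. The only surviving terms are $\sum_z\psi_z\overline{\psi_{z+g_0}}$. Hence
$$\mathbb E\,T\,\overline{\chi(g_0)}=\sum_z\int T\,\psi_z\,\overline{\psi_{z+g_0}},$$
and the Cauchy–Schwarz inequality finishes the proof. □

*Lemma 3:* Let $\varepsilon,\delta'\in(0,1]$. Suppose that a list contains at least $C\varepsilon^{-2}\ln(2/\delta')$ disjoint batches of coins, each of which synchronizes $g_0$. Then $(\xi,S)$ and $(\xi,S+g_0)$ are $(\varepsilon,\delta')$-close.

*Proof:* Consider one batch. Let $P$ be the distribution of its sum given its activities, and let $\beta$ be the right-hand side in Lemma 2. Definition 5 gives $\operatorname{Re}\mathbb E\,T\overline{\chi(g_0)}\ge1/2$, so $\mathbb E\beta\ge1/2$. Put $\mu(z)=\min\{P(z),P(z+g_0)\}$. By Cauchy–Schwarz, $\beta^2\le2\sum_z\mu(z)$. Thus $\mathbb E\sum_z\mu(z)\ge1/8$.

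We extract a fair bit, as in Mineka's coupling [8]. Let $(S',J)$ equal $(z,1)$ with probability $\mu(z)$, and $(z,0)$ with probability $P(z)-\frac12(\mu(z)+\mu(z-g_0))$, which is nonnegative. For an independent fair bit $b$, the variable $S'+Jbg_0$ has distribution $P$. Also $\Pr[J=1]\ge1/8$.

Do this independently in each of the $B$ batches. By the Chernoff bound, the number $s$ of batches with $J=1$ is at least $B/16$, except with probability $e^{-B/64}$. Reveal $\xi$, all pairs $(S',J)$, and all coins outside the batches. The sum is then a known vector plus $\operatorname{Bin}(s,\frac12)\,g_0$.

Consecutive binomial probabilities have ratio $(s-y+1)/y$. This lies in $[e^{-\varepsilon},e^\varepsilon]$ when $|y-s/2|\le\varepsilon s/10+1$ and $s\ge C/\varepsilon$. By Hoeffding's inequality, $\operatorname{Bin}(s,\frac12)$ and its shift by one are therefore $(\varepsilon,\delta'/2)$-close for $s\ge B/16$, as in [7]. Adding $e^{-B/64}\le\delta'/2$ proves the lemma. □

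### B. From Attacks to Coins

For the given $p,\Delta,\delta$, set
$$q=2p^2,\qquad B=\big\lceil C\Delta^{-2}\ln(4/(\Delta\delta))\big\rceil .$$
A set of *anchors* is a set of uncorrupted individuals other than $o$, at most $N$ of whom are paired.

*Lemma 4:* Fix an adversary and a set of anchors, and assume $N\ge1$. Consider the list with $N$ coins $M\partial e$ for each edge $e$ of $G$, and one coin $M\mathbf 1_{\ell(i)}$ for each anchor $i$. Suppose that, for all possible locations of the victim and the anchors, it contains $B$ disjoint batches that synchronize $g_0=M\mathbf 1_{\ell(o)}$. Then swapped generalization is $(\Delta,\delta)$-safe against this adversary.

*Proof:* Fix two values $x\ne x'$. We compare the adversary's views under $X_o=x$ and $X_o=x'$, giving it extra information.

Condition on the swap decisions of the pairs that contain the victim or an anchor. Each edge has at least $3N-N-1\ge N$ other pairs. Designate $N$ of them as coins. Such a pair carries the values $\{x,x'\}$ with probability at least $2p^2$. Declare it active only in this event, with independent thinning so that it is active with probability exactly $q$. Its bit records at which endpoint the value $x$ ends up.

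The prior of an anchor is a mixture that gives weight $q$ to the uniform distribution on $\{x,x'\}$, because $q/2\le p$. Call the anchor active if this component is chosen. Its bit records whether its value is $x$.

Reveal all activities, all values except those of the victim and the active anchors, and all swap decisions except those of the active pairs. This information includes the corrupted values, and its distribution does not depend on $X_o$. Given it, the bits of the active coins are independent and fair. The vector $h_x+h_{x'}$ and the histograms of all other values are determined, and
$$Mh_x=\text{(known vector)}+S+\mathbb 1[X_o=x]\,g_0 .$$
By Lemma 3, the two views are $(\varepsilon,\delta')$-close for $\varepsilon=\Delta/4$ and $\delta'=\Delta\delta/2$.

Let $\pi_x=\Pr[X_o=x]$. Let $L_x$ be the likelihood of the actual view under $X_o=x$, divided by its overall likelihood. Averaging closeness over $x'$ gives $\mathbb E(L_x-e^\varepsilon)_+\le\delta'$. For every predicate $Q$, the growth in confidence is
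$$\sum_{x\in Q}\pi_x(L_x-1)\le e^\varepsilon-1+\sum_x\pi_x(L_x-e^\varepsilon)_+ .$$
Here $e^\varepsilon-1\le\Delta/2$. By Markov's inequality, the last sum exceeds $\Delta/2$ with probability at most $\delta$. □

### C. Estimating Phases on Edges

Given $m$ coins with the same vector $g$, put $Z=\frac2{qm}\sum_jY_j$. Since $\mathbb Ee^{\mathrm i\theta}=1/2$, we have, conditionally on $\alpha$,
$$\mathbb EZ=\chi(g),\qquad\mathbb E|Z|^2\le1+\frac4{qm}.\tag1$$
Write $\arg Z\equiv\langle\alpha,g\rangle+\eta\pmod{2\pi}$ with $\eta\in[-\pi,\pi]$, choosing the argument uniformly if $Z=0$. The distribution of $\eta$ is symmetric and does not depend on $\alpha$.

If $|\eta|\ge y$, then $|Z\overline{\chi(g)}-1|\ge y/\pi$. The centered summands $(2/q)Y_j\overline{\chi(g)}-1$ have modulus at most $3/q$ and variance at most $4/q$. Bernstein's inequality, applied to the real and imaginary parts, gives
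$$\Pr[|\eta|\ge y]\le4e^{-qmy^2/200}.\tag2$$
Consequently $\mathbb Ee^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, with $\sigma^2=C/(qm)$.

Now give each edge $e$ its own $m$ coins with vector $M\partial e$, and put $\omega_e=\arg Z_e$. The errors $\eta_e$ are independent. Every integer flow $f$ satisfies
$$\langle\omega,f\rangle\equiv\langle\alpha,M\partial f\rangle+\langle\eta,f\rangle\pmod{2\pi}.\tag3$$
Let $\eta_W$ be the orthogonal projection of $\eta$ onto a subspace $W$, and let $\hat\eta$ be a guess for it. By (3), the estimator $T=e^{\mathrm i\langle\omega-\hat\eta,f\rangle}$ satisfies
$$\mathbb E|T-\chi(M\partial f)|^2\le4\Pr[\hat\eta\ne\eta_W]+\sigma^2\operatorname{dist}(f,W)^2.\tag4$$

## VI. FORMAL RESULTS

### A. Arbitrary Graphs and Tabulations

*Theorem 3:* Let $u=v(o)$, and suppose that every group of $H$ has at least $k/2$ uncorrupted members other than $o$. Swapped generalization is $(\Delta,\delta)$-safe against this adversary if
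$$k\ \ge\ C\,(D+1)\,\tau^2\,\kappa(u,H)\cdot\frac{\ln(4/(\Delta\delta))}{p^2\Delta^2}.$$

*Proof:* Each group of $H$ has at least $k/4\ge N$ unpaired, uncorrupted members other than $o$. Choose $N$ of them as anchors. They supply $N$ coins for the ground edge of that group. Split the coins into $B$ batches, with $m=\lfloor N/B\rfloor$ coins on every edge of $E$. The hypothesis makes $\sigma^2\tau^2\kappa$ smaller than any prescribed absolute constant.

Choose $r$ with $\max\{r^2,R_r\}\le2\kappa$, and a flow attaining $R_r$. Adding at most one signed edge to it gives an integer flow $f$ with $M\partial f=M\mathbf 1_{\ell(o)}$ and
$$\operatorname{dist}(f,W_r)^2\le(\sqrt{2\kappa}+1)^2\le8\kappa .$$

By (3), $\langle\omega-\eta,f'\rangle\in2\pi\mathbb Z$ for every $f'\in\Lambda_r$. Thus the observations determine the coset $\eta_{W_r}+2\pi\Lambda_r^*$. Let $\hat\eta$ be a shortest vector in this coset. It equals $\eta_{W_r}$ unless $\langle\eta,y\rangle\ge\pi\|y\|^2$ for some nonzero $y\in\Lambda_r^*$. The sub-Gaussian tail bound and Lemma 1, with $a=3$, yield
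$$\Pr[\hat\eta\ne\eta_{W_r}]\le\sum_{y\in\Lambda_r^*\setminus\{0\}}e^{-\pi^2\|y\|^2/(2\sigma^2)}\le\frac18 .$$
The right-hand side of (4) is then at most $\frac12+8\kappa\sigma^2\le1$. So every batch synchronizes $M\mathbf 1_{\ell(o)}$, and Lemma 4 applies. □

Theorems 2 and 3 depend on the geometry only through $\kappa$, $D$ and $|V|$. They also cover graphs without edges, where exact tables are released with no swapping at all. Together they show that no oblivious scheme can do much better than swapping.

*Corollary 1:* Fix $G$, $M$ and an integer $s\ge1$. Suppose that some oblivious scheme with group size $k$ lets no adversary with at most $ks$ corruptions expose a victim. Then swapped generalization with any group size
$$k'\ge C\,(D+1)\,\tau^4\,\frac{\ln(4/(\Delta\delta))}{p^2\Delta^2}\cdot k$$
is $(\Delta,\delta)$-safe against every adversary with at most $k's/2$ corruptions.

*Proof:* Given such an adversary, let $H$ consist of the groups other than $u=v(o)$ in which at most $k'/2$ members are corrupted. At most $s$ groups lie outside $H$. The hypothesis and Theorem 2 give $\kappa(u,H)\le Ck\tau^2$. Now apply Theorem 3. □

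### B. Grids

On grids, the logarithmic losses can be removed. Let $G$ be the grid $\{1,\dots,L\}^d$ with $L\ge2$. Put $\Psi_1(\rho)=\rho$, $\Psi_2(\rho)=\ln\rho$, and $\Psi_d(\rho)=1$ for $d\ge3$.

We will use the following fact. If $|\chi|=1$, replacing an estimate $T$ by $T/|T|$ (or by 1 if $T=0$) at most doubles $|T-\chi|$.

*Lemma 5:* Give $m$ coins $M\partial e$ to every edge of a subcube $K$ of side $\rho\ge2$. If $qm\ge C_d\Psi_d(\rho)$, then for all $u,v\in K$ there is an estimator of $\chi(M\mathbf 1_u-M\mathbf 1_v)$ with modulus 1 and $L^2$ error at most $1/8$.

*Proof:* Condition on $\alpha$, and put $\zeta=4/(qm)$. For a simple path $\gamma$ from $v$ to $u$, let $Z_\gamma$ be the product of the $Z_e$ along it, conjugated on edges traversed backwards. By (1), $Z_\gamma$ is unbiased.

*Case $d=1$.* The variance of $Z_\gamma$ is at most $(1+\zeta)^\rho-1$, which is as small as required. Normalize $Z_\gamma$.

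*Case $d=2$.* By (2), all $|\eta_e|$ are below $\pi/4$, except with probability at most $8\rho^2e^{-cqm}$. In that event, (3) determines $\langle\eta,f'\rangle$ exactly for every unit square $f'$, since this number lies in $(-\pi,\pi)$. The unit squares span the cycle space $W$ of $K$, so $\eta_W$ is recovered.

For a path $f$ from $v$ to $u$, $\operatorname{dist}(f,W)^2$ is the effective resistance between $u$ and $v$ in $K$. This is $O(\ln\rho)$ [9]. Inequality (4) gives the claim.

*Case $d\ge3$.* We average over unpredictable paths, following [10], [11], [12]. First suppose that $u$ and $v$ differ by an even number $2s$ along a single axis.

Take independent variables $U_{a,b}$, for $a\ge0$ and $b\ge1$, with $U_{a,b}$ uniform on $[0,\frac1{2(a+1)^2}]$. Define
$$A_i=\Big\lfloor\sum_{i'=1}^{i}\sum_{a\ge0}U_{a,\lceil i'/2^a\rceil}\Big\rfloor .$$
Then $A_0=0$, and every increment is 0 or 1. Condition on all variables used up to time $i$. The interval $(i,i+h]$ contains a full dyadic block of length $2^a>h/4$. The variable of that block is still unused, and it contributes a uniform term of range $2^a/(2(a+1)^2)$. Hence $A_{i+h}$ falls in any three given consecutive integers with conditional probability at most $24(1+\log_2h)^2/h$.

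Let $A'$ be an independent copy of $A$. Use coordinates centered at $v$, with the first axis pointing to $u$. Orient two other axes toward sides on which $K$ extends at least $s$ further. This is possible because $2s\le\rho-1$. For $i=1,\dots,s$, step $i$ of the path is
$$(i-1,A_{i-1},A'_{i-1})\to(i-1,A_i,A'_{i-1})\to(i-1,A_i,A'_i)\to(i,A_i,A'_i),$$
omitting moves of length zero. Complete the path by reflecting it in the hyperplane with first coordinate $s$. This gives a random simple path $\gamma$ from $v$ to $u$ inside $K$.

For two independent paths $\gamma,\tilde\gamma$, call $i$ *near* if both transverse coordinates differ by at most 1 at time $i$. A shared edge is traversed in the same direction by both paths, and belongs to a near step or its reflection. So there are at most six shared edges per near time.

Fix $\tilde\gamma$ and put $\beta(h)=576(1+\log_2h)^4/h^2$. The times $i_1<\dots<i_l$ are all near with probability at most $\prod_j\beta(i_j-i_{j-1})$, where $i_0=0$. The sum $\beta_0=\sum_{h\ge1}\beta(h)$ is finite. Let $T$ be the average of $Z_\gamma$ over $\gamma$, and let $\zeta'=(1+\zeta)^6-1$. By (1) and the independence of the edges,
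$$\mathbb E|T|^2\le\mathbb E(1+\zeta')^{\#\text{near}}\le\sum_{l\ge0}(\zeta'\beta_0)^l=\frac1{1-\zeta'\beta_0}.$$
Since $T$ is unbiased, its variance is $O(1/(qm))$, uniformly in $s$.

Finally, any two vertices of $K$ are joined by at most $d$ even axis-parallel segments and $d$ single edges. Normalize the estimator of each piece and multiply the results. Their $L^2$ errors at most add, which proves the lemma. □

*Theorem 4:* Let $G$ be a $d$-dimensional grid, and suppose that
$$k\ge k_0:=C_d\,\frac{\ln(4/(\Delta\delta))}{p^2\Delta^2}.$$

1. For $M=I$, swapped generalization is $(\Delta,\delta)$-safe against any $t\le n-k$ corruptions, provided that $t\le k^2/k_0$ if $d=1$, and $t\le e^{k/k_0}$ if $d=2$. No further condition is needed for $d\ge3$.
2. If $d\ge3$ and any one fixed group is withheld, it is $(\Delta,\delta)$-safe against up to $n-1$ corruptions, even if these are chosen adaptively after the publication.

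*Proof:* Let $m=\lfloor N/B\rfloor$.

For part 1, take a subcube containing $v(o)$ with side $\min\{L,\lceil(t/k+2)^{1/d}\rceil\}$. It contains at least $k-1\ge N$ uncorrupted individuals other than $o$. Choose $mB$ of them as anchors. Enlarge the subcube by at most 2 in side, to a cube $K$ that contains all possible locations of the victim and the anchors.

The side $\rho$ of $K$ satisfies $\Psi_d(\rho)\le6k/k_0$ in all three cases. With the constant in $k_0$ large enough, Lemma 5 applies to $K$, and $qm\ge256$.

Give each batch $m$ coins per edge, and $m$ anchors, located at $v_1,\dots,v_m$. Let $T_j$ be the estimator of $\chi(\mathbf 1_{\ell(o)}-\mathbf 1_{v_j})$ from Lemma 5. Let $Z_j=(2/q)Y_j$, where $Y_j$ is the observation of anchor $j$. For $T=\frac1m\sum_jT_jZ_j$,
$$T-\chi(\mathbf 1_{\ell(o)})=\frac1m\sum_jT_j\big(Z_j-\chi(\mathbf 1_{v_j})\big)+\frac1m\sum_j\big(T_j\chi(\mathbf 1_{v_j})-\chi(\mathbf 1_{\ell(o)})\big).$$
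Given $\alpha$ and the edge observations, the terms of the first sum are independent and centered. Its $L^2$ norm is therefore at most $\sqrt{4/(qm)}\le1/8$. The second sum has $L^2$ norm at most $1/8$ by Lemma 5. After normalizing $T$, the batch synchronizes $\mathbf 1_{\ell(o)}$, and Lemma 4 applies.

For part 2, let $v_0$ be the withheld group, so that $M\mathbf 1_{v_0}=0$. Lemma 5, applied to the whole grid with endpoints $\ell(o)$ and $v_0$, synchronizes $M\mathbf 1_{\ell(o)}$ without anchors. The proof of Lemma 4 then shows that the views are close even when the values of everyone except $o$ are revealed. Any adaptive attack is a post-processing of such a view, which preserves closeness. The last step of that proof gives safety. □

Part 2 has a version that needs no prior.

*Corollary 2:* Let $d\ge3$, $\varepsilon\in(0,1]$, and withhold one group. Consider two tables that differ only in the value of $o$, which is $x$ in one and $x'$ in the other. Suppose that every edge has at least $C_d\,\varepsilon^{-2}\ln(2/\delta)$ pairs that avoid $o$ and carry the values $\{x,x'\}$. Then the two publications are $(\varepsilon,\delta)$-close.

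*Proof:* Use these pairs as coins with $q=1$, and reveal all other swap decisions. As in Lemma 4, the two publications are the same function of $S+g_0$ and of $S$, respectively. By Lemma 5, a batch needs only $C_d$ coins per edge. Lemma 3 finishes the proof. □

## VII. RELATED WORK

Corruption and $\Delta$-growth were introduced in [1], whose scheme excludes breaches altogether by perturbing sensitive values. Our results are consistent with its impossibility lemma, which concerns $n-1$ corruptions and a table that contains every sensitive value. Overlapping generalizations were studied in [15], [16] under syntactic notions of anonymity. Oblivious schemes avoid the minimality attack [5], since their choices reveal nothing about the sensitive values. Li, Qardaji and Su [17] obtain differential privacy from generalization by first discarding a random part of the table.

Swapping is due to Dalenius and Reiss [4], and was used in the U.S. censuses of 1990 to 2010. Bailie, Gong and Meng [18] prove that a swapping algorithm is purely differentially private subject to its invariants. It permutes records across an entire stratum, and its budget grows with the stratum size. Our swaps are local and our privacy loss can be arbitrarily small, at the price of a diversity assumption and $\delta>0$. Privacy derived from the randomness of the data is the subject of [19], [20]. Lattices of count-preserving changes are used in [21] to design added noise. We know of no earlier characterization of the group size needed against corruption.

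The closest mathematical precedent concerns independently perturbed lattices. Holroyd and Soo [13] detect a deleted point in dimensions one and two by linear statistics, and Theorem 1 adapts their idea. Peres and Sly [14] show that, in higher dimensions, large Gaussian perturbations prevent detection with certainty. The special role of dimension three is thus known from their work. What we add is the quantitative thresholds, guarantees with exponentially small $\delta$, lower bounds for dependent relocations, and the characterization for all graphs and tabulations.

The paths in Lemma 5 are a variant of those in [10], [11], and Abbe et al. [12] used such paths for synchronization. Lemma 2 is in the spirit of the Fourier dualities in Regev's lattice reduction [22] and in quantum channel coding [23]. The sublattices $\Lambda_r$ come from the canonical filtration of a lattice [24], which is also central to [6].

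## VIII. CONCLUSIONS

Under diverse independent priors, and with a small breach probability, generalization can resist corruption without perturbing any sensitive value. Among oblivious schemes, its resilience is governed by the lattice of invisible changes. Below the critical size the adversary can decode the counts. Above it the dual phases can be decoded, and this certifies privacy. Random swapping attains the critical size up to logarithmic factors and the maximum degree, and has the optimal order of resilience on grids.

Several questions remain. We have not optimized the constants, and we give no efficient algorithm for computing $\kappa$ or for the decoding attack. It would be interesting to know how much of the $\log^4|V|$ gap is necessary. Correlated priors, and schemes that read the sensitive values, lie outside our theorems.
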